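\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\fq}{\mathsf q}
\newcommand{\fs}{\mathsf s}
\newcommand{\fv}{\mathsf v}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cd}{\xrightarrow{d}}
\newcommand{\cp}{\xrightarrow{P}}
\allowdisplaybreaks

\begin{document}
\title{Long-run variance and local Whittle estimation after removing
a change in mean at an arbitrary location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smoothed periodogram estimator of the long-run variance and the local
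Whittle test against long-range dependence are often applied after a change
in mean has been dated by the CUSUM estimator and removed. We ask where the
change may be located if nothing is known about its size. For Bernoulli shift
errors, we find the limit of the largest rejection probability when $m$
frequencies are used and the change lies at distance $\theta n$ from the
nearer end of the sample. The limit is the nominal level if
$\theta\gg m^{-1/4}\sqrt{\log m}$ or $\theta\ll m^{-5/4}$, and it is one in
between. We give explicit formulas at both boundaries. If the CUSUM is
weighted with exponent $\gamma\in[0,1/2]$, then both procedures are valid
uniformly in the location and size of the change if and only if $\gamma>1/4$.
\end{abstract}

\section{Introduction}

A change in the mean of a weakly dependent series inflates the periodogram
near the origin, so it is easily mistaken for long-range dependence (LRD).
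Berkes et al.\ \cite{BHKS} constructed a test of the first explanation against
the second. Baek and Pipiras \cite{BP12} obtained a more powerful test. They
date the change by the CUSUM estimator, subtract the two sample means, and
compute the local Whittle estimator (LWE) of the Hurst exponent from the
residuals. Extensions to several changes and to functional data are given in
\cite{BP14} and \cite{BKM}. The same residuals are used to estimate the
long-run variance (LRV), see e.g.\ \cite{CV}.

Characiejus, Kokoszka and Meng \cite{CKM} developed the underlying spectral
theory for Bernoulli shifts. They showed that the average of the first $m$
periodogram ordinates is asymptotically normal, and they justified the test of
\cite{BP12} in the model
\begin{equation}\label{e:model}
X_t=\mu+\Delta\mathbf 1\{t>k\}+r_t,\qquad 1\le t\le n.
\end{equation}
Their Theorem 4 assumes that $k/n$ tends to a point of $(0,1)$, that
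$n\Delta^2/(m\log^2m)\to\infty$, and that the error of the CUSUM estimator is
$O_P(\Delta^{-2})$. The null hypothesis, however, contains every pair
$(k,\Delta)$, and the user knows neither number. Where may the change be
located if nothing is known about its size?

We answer this question under the dependence and bandwidth assumptions of
\cite{CKM}. Put $\theta=\min(k,n-k)/n$. If $\theta\gg m^{-1/4}\sqrt{\log m}$,
the test is valid for all $\Delta$, so the three conditions above can be
dropped. If
\[
m^{-5/4}\ll\theta\ll m^{-1/4}\sqrt{\log m},
\]
a change of suitable size is declared to be LRD with probability tending to
one. Closer to the end, the test keeps its level again. Theorem~\ref{t:size}
also gives the limiting size at the two boundaries. For the usual bandwidths,
every fixed $\Delta\ne0$ causes failure at some location. We then show that
the failure is removed by weighting the CUSUM, precisely when the exponent of
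the weight exceeds $1/4$. Parallel results hold for the LRV.

The following heuristic explains two of the exponents. For a small $\theta$,
the expected CUSUM has slope about $\Delta$ on one side of its peak and only
$\theta\Delta$ on the other. The estimator overshoots by about
$(\theta\Delta)^{-2}$ observations. This can leave in the residuals a step
whose sum of squares is of order $\theta^{-2}$, while the LWE tolerates only
$o(\sqrt m/\log m)$. Any weight with exponent $\gamma>0$ cures the overshoot.
However, a change at distance $n/m$ from the end can still be missed while it
raises the periodogram across the band by a fraction $m^{-2\gamma}$. This is
negligible against $m^{-1/2}$ only if $\gamma>1/4$.

Several ingredients are known. The asymmetric limit law of CUSUM estimators
for interior changes is derived in \cite{AHV}, and our localization argument
follows the pattern of \cite{Bai}. The poor sensitivity of the unweighted
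CUSUM near the ends, and weights as a remedy, are discussed in \cite{CH} and
\cite{DVW}. Iacone \cite{Iac} studies the LWE when deterministic components
are not removed. Iacone, Nielsen and Taylor \cite{INT} show that the score
test of \cite{LR} keeps its null limit after level breaks are fitted, whether
or not they are present, for break fractions away from $0$ and $1$. The
difference-based LRV estimators of Chan \cite{Chan} avoid dating the changes,
and their error bounds involve the sizes of the jumps. We know of no earlier
result that determines the size of the residual-based test over all
$(k,\Delta)$, or the weights that make it uniformly valid.

Section~\ref{s:pre} fixes the assumptions and defines the estimators.
Section~\ref{s:lrv} treats the LRV, and Section~\ref{s:test} contains the main
results on the test. The proofs are in Section~\ref{s:p}.

\section{Preliminaries}\label{s:pre}

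\subsection{Weak dependence}

Let $r_t=g(\varepsilon_t,\varepsilon_{t-1},\ldots)$ with iid $\varepsilon_t$,
and let $f$ be its spectral density. Obtain $r_t^{(l)}$ from $r_t$ by
replacing $\varepsilon_{t-l},\varepsilon_{t-l-1},\ldots$ with independent
copies. The next assumption is in force whenever model \eqref{e:model} is
considered.

\begin{assumption}\label{a:1}
We have $\E r_0=0$, $\E r_0^4<\infty$, $f(0)>0$, and
$\|r_t-r_t^{(l)}\|_4=O(l^{-\eta})$ for some $\eta>3$. The bandwidth $m=m_n$
satisfies $1/m+m^5(\log m)^2/n^4\to0$.
\end{assumption}

For $\zeta\in\mathbb R^n$ and $\omega_j=2\pi j/n$, write
\[
w_j(\zeta)=\frac1{\sqrt n}\sum_{t=1}^n\zeta_te^{-it\omega_j},\qquad
I_j(\zeta)=\frac{|w_j(\zeta)|^2}{2\pi},\qquad
\nu_j=\log j-\frac1m\sum_{l=1}^m\log l .
\]
Theorems 1 and 6 of \cite{CKM} state that, with $r=(r_1,\ldots,r_n)$,
\begin{equation}\label{e:ckm}
Z_n'=\frac1{\sqrt m}\sum_{j=1}^m\Bigl(\frac{I_j(r)}{f(0)}-1\Bigr)
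\cd\mathcal N(0,1),\qquad
Z_n=-\frac1{\sqrt m}\sum_{j=1}^m\nu_j\frac{I_j(r)}{f(0)}\cd\mathcal N(0,1).
\end{equation}
Let $\vartheta_l$ be the $L^4$ norm of the change in $r_l$ when
$\varepsilon_0$ alone is replaced by an independent copy. By Lemma 1 of
\cite{CKM}, $\sum_l\vartheta_l<\infty$. Hence the autocovariances are
absolutely summable, and the partial sums satisfy the weak invariance
principle with variance $2\pi f(0)$, see \cite{Wu}.

\subsection{The residuals and the estimators}

In \eqref{e:model}, $k=k_n\in\{1,\ldots,n-1\}$ and
$\Delta=\Delta_n\in\mathbb R$ are arbitrary deterministic sequences. The law
of $\{r_t\}$ is fixed, and $\theta=\min(k,n-k)/n$. For $0\le\gamma\le1/2$,
let $\hat k$ be any maximizer over $1\le p<n$ of
\[
\frac{|U_p|}{N_p^\gamma},\qquad\text{where}\quad
U_p=\sum_{t=1}^p(X_t-\bar X),\quad N_p=\frac{p(n-p)}n .
\]
The estimator used in \cite{CKM} has $\gamma=0$, and $\gamma=1/2$ gives the
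least squares estimator. When $\gamma=1/2$, and only then, we also assume that
$m\ge\log^2n$.

The residual vector $R$ is obtained by centering $X_1,\ldots,X_{\hat k}$ and
$X_{\hat k+1},\ldots,X_n$ at their respective sample means. The smoothed
periodogram estimator and the LWE are
\[
\widehat Q=\frac1m\sum_{j=1}^mI_j(R),\qquad
\widehat H=\operatorname*{arg\,min}_{H_1\le H\le H_2}\
\frac1m\sum_{j=1}^me^{(2H-1)\nu_j}I_j(R),
\]
where $0<H_1<1/2<H_2<1$. The logarithm of the last average is the usual local
Whittle objective \cite{Rob}. If it is constant in $H$, we set
$\widehat H=1/2$.

\section{Estimation of the long-run variance from residuals}\label{s:lrv}

The LRV is $2\pi f(0)$. We want to know when the limit
\begin{equation}\label{e:clt}
\sqrt m\,\bigl(\widehat Q/f(0)-1\bigr)\cd\mathcal N(0,1)
\end{equation}
is inherited from \eqref{e:ckm}. We first consider the unweighted CUSUM.

\begin{theorem}\label{t:Q0}
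Let $\gamma=0$ and fix a sequence $\{k_n\}$.
\begin{itemize}
\item[(i)] Convergence \eqref{e:clt} holds for every $\{\Delta_n\}$ if and
only if $m^{1/4}\theta\to\infty$.
\item[(ii)] $\widehat Q\cp f(0)$ for every $\{\Delta_n\}$ if and only if
$m^{1/2}\theta\to\infty$.
\end{itemize}
\end{theorem}

Any positive exponent restores uniform consistency, but the rate depends on
the exponent.

\begin{theorem}\label{t:Qg}
(i) If $1/4<\gamma\le1/2$, then
$\sqrt m(\widehat Q/f(0)-1)=Z_n'+o_P(1)$ for every $\{(k_n,\Delta_n)\}$.

(ii) If $0<\gamma\le1/4$, then $\widehat Q-f(0)=O_P(m^{-2\gamma})$ for every
$\{(k_n,\Delta_n)\}$. There is a sequence for which this difference is not
$o_P(m^{-2\gamma})$ and \eqref{e:clt} fails.
\end{theorem}

\section{Application to testing against long-range dependence}\label{s:test}

Fix $0<\alpha<1/2$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the
standard normal distribution function. The test rejects \eqref{e:model} in
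favor of LRD if
\[
T=2\sqrt m\,(\widehat H-1/2)>z .
\]
Its size at the location $k$ is
$\alpha_n(k)=\sup_{\Delta\in\mathbb R}P(T>z)$. Define
\[
\Lambda_n=\frac{3\log m}{8\,\theta^2\sqrt m},\qquad
\Gamma_n=\frac{2\pi^2}{27}\,\theta^2m^{5/2}.
\]
Let $Z$ be standard normal, let $W$ be an independent Wiener process, and let
$\xi$ be the point at which $W(u)-u$, $u\ge0$, attains its maximum.

\begin{theorem}\label{t:size}
Let $\gamma=0$.
\begin{itemize}
\item[(i)] If $\Lambda_n\to0$, then $T=Z_n+o_P(1)$ for every $\{\Delta_n\}$.
In particular, $\alpha_n(k_n)\to\alpha$.
\item[(ii)] If $\Lambda_n\to\Lambda\in(0,\infty)$, then
$\alpha_n(k_n)\to P(Z+\Lambda\xi>z)$.
\item[(iii)] If $\Lambda_n\to\infty$ and $\Gamma_n\to\infty$, then
$\alpha_n(k_n)\to1$.
\item[(iv)] If $\Gamma_n\to\Gamma\in[0,\infty)$, then
\[
\alpha_n(k_n)\to
\begin{cases}
1&\text{if }\Gamma>z,\\
1-\Phi\bigl(\sqrt{z^2-\Gamma^2}\bigr)&\text{if }\Gamma<z.
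\end{cases}
\]
\end{itemize}
\end{theorem}

Every sequence of locations has a subsequence of one of these four types. The
only case left undetermined is $\Gamma=z$, where the limit jumps from $1/2$ to
$1$. Part (i) contains Theorem 4 of \cite{CKM}, and it also covers small
changes and $\Delta=0$. The failure in part (iii) can occur for a change of
fixed size.

\begin{corollary}\label{c:fixed}
Let $\gamma=0$ and $m/n^{1/3}\to\infty$. If $\Delta\neq0$ is fixed and
$k=\lfloor n^{2/3}\rfloor$, then $T\cp\infty$.
\end{corollary}

This change is easy to detect, since $n^{-1/2}\max_p|U_p|$ is of order
$n^{1/6}$. It is the error in its date that produces the rejection.

\begin{remark}
The upper boundary $m^{-1/4}\sqrt{\log m}$ decreases very slowly. It is about
$0.47$ for $m=1000$. The simulations in \cite{CKM} use $\theta=1/2$ and
$\theta=1/4$, and they already show higher rejection rates at the latter
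value. For example, their Table 1 reports $4.20\%$ and $6.48\%$ at the $5\%$
level for $n=10^4$, $m=n^{0.6}$ and $\Delta=0.3$. This agrees in direction
with Theorem~\ref{t:size}, although we make no claim about its accuracy at
such sample sizes.
\end{remark}

The next theorem identifies the weights that repair the test.

\begin{theorem}\label{t:Tg}
(i) If $1/4<\gamma\le1/2$, then $T=Z_n+o_P(1)$ for every
$\{(k_n,\Delta_n)\}$. Consequently,
\[
\max_{1\le k<n}\ \sup_{\Delta\in\mathbb R}\ \sup_{u\in\mathbb R}\
|P(T\le u)-\Phi(u)|\to0 .
\]

(ii) If $0<\gamma\le1/4$, then $\widehat H-1/2=O_P(m^{-2\gamma})$ for every
$\{(k_n,\Delta_n)\}$, and $O_P$ cannot be replaced by $o_P$. Moreover,
$\liminf_n\max_k\alpha_n(k)>\alpha$ if $\gamma=1/4$, and
$\max_k\alpha_n(k)\to1$ if $\gamma<1/4$.
\end{theorem}

\begin{remark}\label{r:trim}
The search for $\hat k$ must not be restricted to
$[\epsilon n,(1-\epsilon)n]$ with a fixed $\epsilon>0$. For any estimator so
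restricted, $\max_k\alpha_n(k)\to1$.
\end{remark}

The repair does not affect the consistency of the test. Condition
\eqref{e:lln} below is a law of large numbers of the kind on which the
consistency of the LWE rests, cf.\ \cite{Rob} and \cite{DGH}.

\begin{proposition}\label{p:power}
Let $\{X_t\}$ be second order stationary with spectral density
$f_X(\omega)=|\omega|^{1-2H}f^*(\omega)$, where $1/2<H<H_2$, $f^*$ is
continuous on $[-\pi,\pi]$ and $f^*(0)>0$. Suppose that $m\to\infty$,
$m=o(n)$, and
\begin{equation}\label{e:lln}
\frac1m\sum_{j=1}^m\Bigl(\frac jm\Bigr)^\epsilon\frac{I_j(X)}{f_X(\omega_j)}
\cp\frac1{1+\epsilon}
\end{equation}
for all $\epsilon$ near zero. Then $\widehat H\cp H$ and $T\cp\infty$, however
$\hat k$ is chosen.
\end{proposition}

\section{Proofs of the results of Sections \ref{s:lrv} and \ref{s:test}}
\label{s:p}

We rescale so that $2\pi f(0)=1$. The positive constants $c,C$ do not depend
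on $n$, $k$ or $\Delta$. Intervals are sets of consecutive integers, $|I|$ is
the cardinality of $I$, and $|\zeta|$ is the Euclidean norm of a vector. Put
\[
\beta=n/m,\qquad p_*=\min(p,n-p),\qquad B_p=\sum_{t=1}^p(r_t-\bar r).
\]
Then $\beta^{-2}=o(m^{-1/2})$ and $p_*/2\le N_p\le p_*$. We have
$|\nu_j|\le\log m$, and Stirling's formula gives
$\nu_j=1+\log(j/m)+O(m^{-1}\log m)$ and $m^{-1}\sum_j\nu_j^2\to1$. We use
three quadratic forms,
\[
\fq(\zeta)=\frac1m\sum_{j=1}^m|w_j(\zeta)|^2,\quad
\fs(\zeta)=-\frac1{\sqrt m}\sum_{j=1}^m\nu_j|w_j(\zeta)|^2,\quad
\fv(\zeta)=\frac1m\sum_{j=1}^m\nu_j^2|w_j(\zeta)|^2 .
\]
With two arguments, the same letters denote the associated symmetric bilinear
forms. Adding a constant vector changes none of them. Note that
$\widehat Q/f(0)=\fq(R)$, $Z_n=\fs(r)$ and
\begin{equation}\label{e:cs}
\fv(\zeta)\le\fq(\zeta)\log^2m,\qquad
|\fs(\zeta,\zeta')|\le\sqrt{m\,\fq(\zeta)\fq(\zeta')}\,\log m .
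\end{equation}

\subsection{Auxiliary lemmas}

We use the following maximal inequality of M\'oricz \cite{Mor}. If
$\E|\sum_{t\in I}V_t|^\varrho\le K|I|^{\chi}$ for all intervals $I$, with
$\varrho\ge1$ and $\chi>1$, then
\begin{equation}\label{e:mor}
\E\max_{l\le L}|V_1+\cdots+V_l|^\varrho\le C_{\varrho,\chi}KL^\chi .
\end{equation}
The bounds in the first lemma are standard under physical dependence, cf.\
\cite{Wu} and \cite{LW}.

\begin{lemma}\label{l:mom}
(a) $\|\sum_t\zeta_tr_t\|_4\le C|\zeta|$ for every deterministic $\zeta$.

(b) $\operatorname{Var}(r^\top Mr)\le C\sum_{t,t'}M_{tt'}^2$ for every
symmetric matrix $M$. In particular, $\fv(r)\cp1$.

(c) For $L,u>0$ and any integer $t_0$,
\[
P\Bigl(\sup_{l\ge L}\frac1l\Bigl|\sum_{t=1}^lr_{t_0\pm t}\Bigr|\ge u\Bigr)
\le\frac C{u^2L}.
\]

(d) If $\gamma<1/2$ and $L\le n$, then
$\|\max_{p_*\le L}|B_p|/N_p^\gamma\|_4\le CL^{1/2-\gamma}$. Furthermore,
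\[
\max_p\frac{B_p^2}{N_p}=O_P\bigl(\sqrt{\log n}\bigr),\qquad
\max_p\frac{B_p^2}{\beta+p_*}=O_P\bigl(\sqrt{\log m}\bigr).
\]
\end{lemma}

\begin{proof}
Let $\mathcal P_l=\E(\cdot\mid\varepsilon_l,\varepsilon_{l-1},\ldots)
-\E(\cdot\mid\varepsilon_{l-1},\varepsilon_{l-2},\ldots)$. Then
$r_t=\sum_{l\ge0}\mathcal P_{t-l}r_t$ and
$\|\mathcal P_{t-l}r_t\|_4\le\vartheta_l$. Burkholder's inequality, applied for
each $l$, gives (a).

Let $r'$ be $r$ with $\varepsilon_l$ replaced by an independent copy, and let
$M_t$ be the $t$th row of $M$. By (a),
\[
\|\mathcal P_l(r^\top Mr)\|_2\le\|(r-r')^\top M(r+r')\|_2
\le C\sum_t\vartheta_{t-l}|M_t| .
\]
Summing the squares over $l$ and using Young's inequality gives the variance
bound. Thus $\operatorname{Var}\fv(r)\le Cm^{-2}\sum_j\nu_j^4\to0$. Also,
$\E|w_j(r)|^2\to1$ uniformly in $j\le m$, because the autocovariances are
summable. This proves (b).

By (a) and \eqref{e:mor}, the maximal partial sum over $L$ terms has $L^4$
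norm at most $C\sqrt L$. The same is then true of $\max_{p_*\le L}|B_p|$.
Parts (c) and (d) follow by splitting the range of $l$ or $p_*$ into dyadic
blocks. In the last two bounds, we add the fourth moments over $O(\log n)$ and
$O(\log m)$ blocks, respectively.
\end{proof}

\begin{lemma}\label{l:ind}
Let $J_1,\ldots,J_K$ be a fixed number of disjoint subintervals of $(0,n]$
with $|J_l|\to\infty$ and $|J_l|=o(n)$. Then $Z_n$ and the sums
$|J_l|^{-1/2}\sum_{t\in J_l}r_t$, $l\le K$, converge jointly to independent
standard normal variables.
\end{lemma}

\begin{proof}
The $J_l$ and the gaps around them cut $(0,n]$ into at most $2K+1$ pieces. On
each piece, recompute $r_t$ after replacing all innovations that precede the
piece by independent copies, using different copies for different pieces. The
resulting vector $\tilde r$ has independent pieces, each with its original
law, and $\sum_t\|r_t-\tilde r_t\|_4\le C$ by Assumption~\ref{a:1}. Let $r^0$
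and $\tilde r^0$ be $r$ and $\tilde r$ with the coordinates in $\bigcup_lJ_l$
set to zero.

Every row of the matrix $M$ of $\fs$ has squared norm
$(2nm)^{-1}\sum_j\nu_j^2\le C/n$. Lemma~\ref{l:mom}(b) therefore gives
$\operatorname{Var}\{\fs(r)-\fs(r^0)\}\le C\sum_l|J_l|/n\to0$. By
Lemma~\ref{l:mom}(a),
\[
\E|\fs(r^0)-\fs(\tilde r^0)|
=\E|(r^0-\tilde r^0)^\top M(r^0+\tilde r^0)|\le Cn^{-1/2}.
\]
Hence $Z_n=\fs(\tilde r^0)+c_n+o_P(1)$ with deterministic $c_n$. The
normalized sums change by $o_P(1)$ when $r$ is replaced by $\tilde r$. The
$K+1$ approximating variables are independent, and each is asymptotically
standard normal.
\end{proof}

The next lemma is deterministic. It reduces the LWE to the studentized score
\[
S=\fs(R)/\fv(R),
\]
which is a version of the statistic of \cite{LR}. If $\fv(R)=0$, then $T=0$
and we put $S=0$.

\begin{lemma}\label{l:score}
Let $K_m=\sqrt m/\log^2m$ and let $m$ be large. If $|S|\le K_m$, then
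$T=S\{1+O(1/\log m)\}$. Otherwise $T$ has the sign of $S$ and $|T|\ge K_m/2$.
\end{lemma}

\begin{proof}
Suppose that $\fv(R)>0$. The number $T/\sqrt m$ minimizes the strictly convex
function $G(h)=m^{-1}\sum_je^{h\nu_j}|w_j(R)|^2$ over a fixed interval whose
interior contains zero. We have $G'(0)=-\fs(R)/\sqrt m$. For
$|h|\le2/\log^2m$, we have $G''(h)=\fv(R)\{1+O(1/\log m)\}$, so
\[
G'(h)/\fv(R)=h\{1+O(1/\log m)\}-S/\sqrt m .
\]
Both claims follow because $G'$ is increasing.
\end{proof}

We now compute the effect of a step on the three forms. Let
$\sinc t=\sin(\pi t)/(\pi t)$ and $\psi=\sinc^2$. For a bounded function $h$,
put $\bar h(t)=\int_0^1h(tu)\,du$ and
\[
\cL h(t)=-\int_0^1(1+\log u)h(tu)\,du=\int_0^1\{\bar h(tu)-\bar h(t)\}\,du .
\]
The second equality holds because $-\log u$ is the density of a product of two
independent uniform variables.

We have $\psi<\bar\psi$ on $(0,\infty)$. Indeed, $\psi$ decreases on $[0,1]$,
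and $t\psi(t)\le\pi^{-2}<\int_0^{1/2}\psi$ for $t>1$. Hence $\bar\psi$ is
strictly decreasing. Since $\psi(t)=1-\pi^2t^2/3+O(t^4)$ and
$\int_0^1(1+\log u)u^2du=2/9$, the continuous function $\kappa=\cL\psi$
satisfies
\begin{equation}\label{e:kappa}
\kappa(t)>0\quad(t>0),\qquad \kappa(t)\sim2\pi^2t^2/27\quad(t\to0).
\end{equation}
If $h$ is bounded and $|h'(t)|\le C/(1+t)$, then, for $0\le t\le m$, the
function $(1+\log u)h(tu)$ has variation $O(\log^2m)$ on $[1/m,1]$. Therefore,
uniformly in such $t$,
\begin{equation}\label{e:riem}
-\frac1m\sum_{j=1}^m\nu_jh(tj/m)=\cL h(t)+O(m^{-1}\log^2m).
\end{equation}

For an interval $I$ with midpoint $t_I$, let $e_I=\mathbf 1_I/|I|$. If
$|I|=x\beta$, summation of a geometric series gives
\begin{align}
\sqrt n\,w_j(e_I)&=e^{-it_I\omega_j}\,\frac{\sinc(xj/m)}{\sinc(j/n)},
\label{e:dir}\\
\sqrt n\,|w_j(e_I)|&\le\min\{1,m/(xj)\},\qquad1\le j\le n/2.\label{e:dirb}
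\end{align}
The denominator in \eqref{e:dir} is $1+O(\beta^{-2})$ for $j\le m$.

A \emph{two-block vector} is a vector $b=\pm\sqrt{an}\,(e_I-e_J)$, where
$a\ge0$ and $I,J\subset(0,n]$ are disjoint adjacent intervals with
$|I|=x\beta\le|J|=y\beta$. We attach to it the numbers
\[
\cE=|b|^2=am\Bigl(\frac1x+\frac1y\Bigr),\qquad
A=\frac{a\min(1,y)^2}{1+x},\qquad F=\cE\log(1+x).
\]

\begin{lemma}\label{l:block}
The following statements hold uniformly over two-block vectors.

(a) $\fq(b)\le CA$, $\ mA\le\min(\cE,F)$ and $\sqrt m\,|\fs(b)|\le CF$.

(b) $\sqrt m\,\fs(b)=\frac12\cE\{\log_+x+O(1)\}$ and
$m\,\fq(b)=\frac12\cE\{1+O(1/x)\}$.

(c) Suppose that $x\le Km^{-1/4}$ for a fixed $K$, and that $n$ is large. If
$y\le m^{1/4}$, then $\fs(b)\le-cm^{1/4}A$. If $y>m^{1/4}$, then
$\fs(b)\le a\{\sqrt m\,\kappa(x)+o(1)\}$ and $\fv(b)=a\{1+o(1)\}$.
\end{lemma}

\begin{proof}
Put $j_0=m/x$, so that $a\le\cE/j_0$. By \eqref{e:dirb},
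\begin{equation}\label{e:wb}
|w_j(b)|^2\le4a\min(1,j_0^2/j^2)\le4\cE\min(1/j_0,j_0/j^2),\qquad j\le n/2 .
\end{equation}
For $j\le m$, we also have
$|w_j(b)|\le\sqrt a\,(|I|+|J|)\omega_j\le4\pi\sqrt a\,y$. These bounds give
$\fq(b)\le CA$. Moreover, $mA\le\cE x/(1+x)\le\min(\cE,F)$.

If $x\le1$, then $\sqrt m|\fs(b)|\le4a\sum_j|\nu_j|\le C\cE x$ and
$m\fq(b)\le\cE$, which proves the rest of (a) and (b). Let $x>1$. Since
$w_0(b)=0$, Parseval's identity and \eqref{e:wb} give
$2m\fq(b)=\cE-O(\cE/x)$. Write $-\nu_j=\log x+\log(j_0/j)+O(1)$. Since
$j_0=n/|I|\ge2$, \eqref{e:wb} gives
$\sum_{j\le m}|\log(j_0/j)|\,|w_j(b)|^2\le C\cE$. This proves (b), and with it
the last bound in (a).

For (c), put $u=j/m$. By \eqref{e:dir},
$|w_j(b)|^2=aD(u)\{1+O(\beta^{-2})\}$, where
\[
D(u)=\psi(xu)+\psi(yu)-2\cos\{\pi(x+y)u\}\sinc(xu)\sinc(yu).
\]
As $y\to0$, $D(u)=\pi^2(x+y)^2u^2\{1+O(y^2)\}$. Since
$m^{-1}\sum_j\nu_j(j/m)^2\to2/9$, there is a $y_0\in(0,1)$ such that
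$\fs(b)\le-c\sqrt m\,ay^2\le-c\sqrt mA$ for $y\le y_0$.

Let $y>y_0$. We have $\cos\{\pi(x+y)u\}\sinc(xu)=\cos(\pi yu)+O(xu)$ and
$|\sinc(yu)|\le1/(yu)$. Hence
\[
D(u)=\psi(xu)-h(yu)+O(x/y),\qquad h(t)=2\sinc(2t)-\psi(t)=\{t\psi(t)\}' .
\]
Here $\bar h=\psi$, so $\cL h=\bar\psi-\psi$. This function is positive and is
asymptotic to $1/(2t)$ at infinity, so $\cL h(y)\ge c/y$ for $y>y_0$. As
$x\to0$, the term $O(x/y)$ is absorbed, and \eqref{e:riem} gives
\[
\fs(b)\le a\{\sqrt m\,\kappa(x)-c\sqrt m/y+o(1)\}.
\]
Since $\sqrt m\,\kappa(x)=O(1)$, both bounds on $\fs(b)$ follow. Finally, if
$y>m^{1/4}$, then $n\fv(e_I)\to1$ by \eqref{e:dir}, and
$n\fv(e_J)\le Cy^{-1}\log^2m\to0$ by \eqref{e:dirb}. The last claim follows
because $\fv^{1/2}$ is a seminorm.
\end{proof}

Cross terms are controlled by the filtered noise
\[
Y(t)=-\frac1{\sqrt m}\sum_{j=1}^m\nu_j\operatorname{Re}\{w_j(r)e^{it\omega_j}\},
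\qquad t\in\mathbb Z .
\]
Its average over $I\subset(0,n]$ is $\bar Y_I=\sqrt n\,\fs(r,e_I)$. If the
weights $-\nu_j$ are replaced by $1$, this average becomes
$\sqrt{nm}\,\fq(r,e_I)$.

\begin{lemma}\label{l:Y}
(a) For either choice of weights, $\|Y(t)\|_4\le C$. For any deterministic
integer $t_0$,
\[
\max_{|t-t_0|\le\beta}\{|Y(t)|+\beta|Y(t+1)-Y(t)|\}=O_P(1),\qquad
\max_I(1+|I|/\beta)^{1/2}|\bar Y_I|=O_P(\log^2m),
\]
where $I$ ranges over the intervals $(t_0,t_0+l]$ and $(t_0-l,t_0]$ with
$l\le n$.

(b) For the weights $-\nu_j$, the pair $(Z_n,\sqrt2\,Y(0))$ converges to a
pair of independent standard normal variables.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:mom}(a) and Parseval's identity, the differences of $Y$ of
orders $0$, $1$ and $2$ have $L^4$ norms at most $C$, $C/\beta$ and
$C/\beta^2$. Adding $O(\beta)$ differences gives the first maximal bound. In
the same way, $\|\sum_{t\in I}Y(t)\|_4\le C\sqrt{\beta|I|}\log m$ for
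$|I|\le n$. The second maximal bound follows from the first if $l\le\beta$.
For $l>\beta$, apply \eqref{e:mor} to each of the $O(\log m)$ dyadic ranges
of $l$.

For (b), write $Y(0)=\sum_{t=1}^n\zeta_tr_t$, where
$\zeta_t=-(mn)^{-1/2}\sum_j\nu_j\cos(t\omega_j)$. Let
$V(v)=-\int_0^1(1+\log u)\cos(2\pi vu)\,du$. For each fixed $K$,
$\sqrt\beta\,\zeta_t=V(t_*/\beta)+o(1)$ uniformly over $t_*\le K\beta$. By
Parseval's and Plancherel's identities,
\[
|\zeta|^2=\frac1{2m}\sum_j\nu_j^2\to\frac12=\int_{\mathbb R}V^2 .
\]
The sum of $\zeta_t^2$ over $t_*>K\beta$ therefore tends to
$\int_{|v|>K}V^2$. Hence $\zeta$ can be approximated in norm, to any accuracy
as $n\to\infty$, by step vectors with a fixed number of steps of length
proportional to $\beta$. The claim follows from Lemmas~\ref{l:ind} and
\ref{l:mom}(a).
\end{proof}

\subsection{The periodogram of the residuals}

From now on, we use the errors only through \eqref{e:ckm}, the invariance
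principle and the lemmas above. These statements are preserved when
$(r_1,\ldots,r_n)$ is reversed in time or multiplied by $-1$. We may therefore
assume that
\[
k=\theta n\le n/2,\qquad X=\delta\mathbf 1_{(0,k]}+r,\qquad\delta\ge0 .
\]
We also pass to subsequences whenever we need a deterministic sequence to have
a limit in $[0,\infty]$.

Put $\ell=|\hat k-k|$. Let $(I_1,I_2)=((0,k],(k,\hat k])$ if $\hat k>k$, and
$(I_1,I_2)=((\hat k,k],(k,n])$ if $\hat k<k$. Up to a constant vector,
\begin{equation}\label{e:dec}
R=r+b-d,\qquad
b=\delta\,\frac{|I_1||I_2|}{|I_1|+|I_2|}(e_{I_1}-e_{I_2}),\qquad
d=B_{\hat k}\bigl(e_{(0,\hat k]}-e_{(\hat k,n]}\bigr).
\end{equation}
Thus $b$ is the part of the change that was not removed, and $d$ is the step
fitted to the errors. Below, $a,x,y,\cE,A,F$ refer to this random $b$. If
$\hat k=k$, we set them and $b$ equal to zero. In all cases,
\begin{equation}\label{e:Ex}
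x=\min(k,\ell)/\beta\le m\theta,\qquad
\tfrac12\delta^2\min(k,\ell)\le\cE\le\delta^2\min(k,\ell).
\end{equation}
The next two propositions hold for an arbitrary estimator $\hat k$.

\begin{proposition}\label{p:exp}
We have $\fs(r-d)=Z_n+o_P(1)$, $\fv(r-d)\cp1$, and
\begin{align*}
\fs(R)&=Z_n+\fs(b)+O_P(\log^2m)\sqrt A+o_P(1),\\
\sqrt m\{\fq(R)-1\}&=Z_n'+\sqrt m\,\fq(b)+O_P(\log^2m)\sqrt A+o_P(1),\\
|\fv(R)^{1/2}-1|&\le C\sqrt A\log m+o_P(1).
\end{align*}
\end{proposition}

\begin{proof}
The vector $d$ is a two-block vector with parameters $a'=B_{\hat k}^2/n$ and
$x'=\hat k_*/\beta$. By Lemmas~\ref{l:block}(a) and \ref{l:mom}(d),
\begin{equation}\label{e:d}
c\,\fq(d)\le\frac{a'}{1+x'}=\frac{B_{\hat k}^2}{m(\beta+\hat k_*)}
=O_P\Bigl(\frac{\sqrt{\log m}}m\Bigr).
\end{equation}
By \eqref{e:cs}, $\fs(d)$ and $\fv(d)$ are $o_P(1)$, and
$\fs(b,d)=O_P(\log^2m)\sqrt A$. Lemma~\ref{l:Y}(a) with $t_0=0$ and $t_0=n$
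gives $\fs(r,d)=O_P(\log^2m)\{a'/(1+x')\}^{1/2}=o_P(1)$.

Next, $\fs(r,b)=\sqrt a(\bar Y_{I_1}-\bar Y_{I_2})$. Apply Lemma~\ref{l:Y}(a)
with $t_0=k$. The difference of the two averages is $O_P(1)y$ if $y\le1$, and
$O_P(\log^2m)(1+x)^{-1/2}$ otherwise. Hence $\fs(r,b)=O_P(\log^2m)\sqrt A$.
This proves the claims about $\fs$. The same argument with unit weights
applies to $\sqrt m\,\fq$. The claims about $\fv$ follow from
Lemma~\ref{l:mom}(b), the bound $\fv(b)\le CA\log^2m$ and the triangle
inequality.
\end{proof}

The second proposition describes an early change that the estimator misses.
Put
\[
a_n=\delta^2k^2/n,\qquad\Omega_n=\{\hat k_*\ge n/\log m\}.
\]

\begin{proposition}\label{p:miss}
Suppose that $m\theta$ and $a_n$ are bounded. Then, on $\Omega_n$,
\begin{align*}
\fs(R)&=Z_n+2\sqrt{a_n}\,\bar Y_{(0,k]}+a_n\sqrt m\,\kappa(m\theta)+o_P(1),\\
\sqrt m\{\fq(R)-1\}&=Z_n'+a_n\sqrt m\{\bar\psi(m\theta)+o(1)\}
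+O_P(\sqrt{a_n})+o_P(1),\\
\fv(R)&=1+a_nv_n+o_P(1).
\end{align*}
Here $\bar Y_{(0,k]}=O_P(1)$ and $v_n=n\fv(e_{(0,k]})$ is bounded. If
$m\theta\to0$, then $v_n\to1$ and $\bar Y_{(0,k]}=Y(0)+o_P(1)$.
\end{proposition}

\begin{proof}
Up to a constant vector, $X-R=U_{\hat k}(e_{(0,\hat k]}-e_{(\hat k,n]})$, and
$|U_{\hat k}|\le\delta k+\max_p|B_p|=O_P(\sqrt n)$. On $\Omega_n$,
\eqref{e:dirb} gives $\max_{j\le m}j|w_j(X-R)|=O_P(\log m)$. Since
$\E|w_j(X)|\le C$, it follows that
\[
\sum_{j=1}^m\bigl||w_j(R)|^2-|w_j(X)|^2\bigr|=O_P(\log^2m).
\]
So $R$ may be replaced by $X=r+\sqrt{a_nn}\,e_{(0,k]}$ in $\fs$,
$\sqrt m\,\fq$ and $\fv$, at a cost of $o_P(1)$. Now expand the three forms.
The deterministic terms are evaluated by \eqref{e:dir} and \eqref{e:riem}. The
cross terms in $\fs$ and $\fq$, and the claims about $\bar Y_{(0,k]}$, are
covered by Lemma~\ref{l:Y}(a). By Lemma~\ref{l:mom}(a), the cross term in
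$\fv$ has variance at most $Cm^{-2}\sum_j\nu_j^4\to0$.
\end{proof}

\subsection{The CUSUM estimator at an arbitrary location}

The strength of the change is measured by
\[
\tau=\delta\sqrt n\,\theta^{1-\gamma}\quad(\gamma<1/2),\qquad
\tau=\delta\sqrt k\,(\log n)^{-1/4}\quad(\gamma=1/2).
\]
For $\gamma<1/2$, we have $a_n=\tau^2\theta^{2\gamma}$. For $\gamma=0$, put
$\ell_0=(\delta\theta)^{-2}=n/\tau^2$ and $\xi_n=(\hat k-k)/\ell_0$.

\begin{lemma}\label{l:cusum}
(a) If $\gamma>0$ and $\tau\to\infty$, then $\ell=O_P(\delta^{-2})$.

(b) If $\gamma=0$ and $\tau\to\infty$, then $(k-\hat k)_+=O_P(\delta^{-2})$
and $(\hat k-k)_+=O_P(\ell_0)$. If also $\theta\to0$ and $\ell_0\to\infty$,
then $(Z_n,\xi_n)\cd(Z,\xi)$.

(c) Let $\theta\to0$ and $\tau\to\tau_0<\infty$. If $\gamma=0$, then
$P(\Omega_n)\to1$. If $0<\gamma<1/2$, then
$\liminf_nP(\Omega_n)\ge1-C\tau_0^3$.
\end{lemma}

\begin{proof}
We have $U_p/N_p^\gamma=\delta h_p+B_p/N_p^\gamma$, where
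$h_p=\min(p,k)\{n-\max(p,k)\}/(nN_p^\gamma)$. In particular,
$h_k=N_k^{1-\gamma}$. The ratio $h_p/h_k$ is at most $(p/k)^{1-\gamma}$ for
$p\le k$, and at most $(k/p)^\gamma$ for $p\ge k$. Hence
\begin{equation}\label{e:h}
0\le h_p/h_k\le1-\gamma|p-k|/\max(p,k).
\end{equation}
If $\tau\to\infty$, Lemma~\ref{l:mom}(d) shows that
$\max_p|B_p|/N_p^\gamma=o_P(\delta h_k)$. Then $h_{\hat k}/h_k\cp1$, and with
probability tending to one $\hat k$ maximizes $U_p/N_p^\gamma$ without the
absolute value.

(a) By \eqref{e:h}, $\hat k/k\cp1$. Put
$\rho=(N_{\hat k}/N_k)^\gamma=1+O(\ell/k)$. Comparing the criterion at
$\hat k$ and at $k$ gives, with probability tending to one,
\[
B_{\hat k}-\rho B_k\ge\delta\rho N_k(1-h_{\hat k}/h_k)\ge\gamma\delta\ell/4 .
\]
Let $\Sigma$ be the sum of the $\ell$ errors between $k$ and $\hat k$. The
left side is at most $|\Sigma|+\ell(|\bar r|+C|B_k|/k)$. The bracket is
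$O_P(k^{-1/2})$, which is $o_P(\delta)$ because $\delta\sqrt k\ge\tau$. Hence
$|\Sigma|\ge\gamma\delta\ell/8$ with probability tending to one, and
Lemma~\ref{l:mom}(c) applies.

(b) Here $\bar r=o_P(\delta\theta)$, and
\[
U_{k+l}-U_k=\sum_{t=k+1}^{k+l}r_t-l(\delta\theta+\bar r),\qquad
U_{k-l}-U_k=-\sum_{t=k-l+1}^kr_t-l\{\delta(1-\theta)-\bar r\}.
\]
By Lemma~\ref{l:mom}(c), the set $\{p:U_p\ge U_k\}$ extends
$O_P(\delta^{-2})$ to the left of $k$ and $O_P(\ell_0)$ to the right. This
proves the first claim.

Under the additional conditions, $\delta^{-2}=o(\ell_0)$, so \eqref{e:mor}
gives $\max_{p\le k}(U_p-U_k)=o_P(\sqrt{\ell_0})$. On compact subsets of
$[0,\infty)$, the process $\ell_0^{-1/2}(U_{k+\lfloor u\ell_0\rfloor}-U_k)$
converges weakly to $W(u)-u$. Since $\ell_0=o(n)$, Lemma~\ref{l:ind} shows
that this convergence is joint with $Z_n\cd Z$, with $Z$ independent of $W$.
The limit process almost surely has a positive maximum, attained at a single
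point. The argmax continuous mapping theorem gives the second claim.

(c) By \eqref{e:h} and Lemma~\ref{l:mom}(d), the maximum of
$n^{\gamma-1/2}|U_p|/N_p^\gamma$ over $p_*<n/\log m$ is at most $\tau+o_P(1)$.
Since $N_p\le n$, it follows that $n^{-1/2}\max_p|U_p|\le\tau+o_P(1)$ on
$\Omega_n^c$. The finite dimensional distributions of
$n^{-1/2}U_{\lfloor nu\rfloor}$, $0<u<1$, converge to those of
$\mathbb B(u)+\tau_0(1-u)\mathbf 1\{\gamma=0\}$, where $\mathbb B$ is a
Brownian bridge. Therefore
\[
\limsup_nP(\Omega_n^c)\le
P\Bigl(\sup_u\bigl|\mathbb B(u)+\tau_0(1-u)\mathbf 1\{\gamma=0\}\bigr|
\le\tau_0\Bigr).
\]
If $\gamma=0$, this probability is zero, because almost surely
$\mathbb B(u)>\tau_0u$ for some $u$. If $\gamma>0$, it is at most $C\tau_0^3$,
because $(\mathbb B(1/4),\mathbb B(1/2),\mathbb B(3/4))$ has a bounded
density.
\end{proof}

\begin{lemma}\label{l:energy}
(a) If $\gamma=0$, then $\cE=O_P(\theta^{-2})$ for all sequences
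$\{(k_n,\Delta_n)\}$.

(b) For all such sequences, $F=O_P(m^{1-2\gamma})$ if $0<\gamma<1/2$, and
$F=O_P(m^{1/3})$ if $\gamma=1/2$.

(c) If $\gamma=0$, $\theta\to0$, $m\theta\to\infty$ and $\ell_0\asymp k$, then
$\theta^2\cE$ and $x/(m\theta)$ are bounded away from $0$ and $\infty$ in
probability.
\end{lemma}

\begin{proof}
If $\tau\to\infty$, parts (a) and (b) follow from \eqref{e:Ex} and
Lemma~\ref{l:cusum}(a),(b). Let $\tau$ be bounded. For $\gamma<1/2$,
\begin{equation}\label{e:weak}
\cE\le\delta^2k=\tau^2\theta^{2\gamma-1},\qquad
F\le\tau^2m^{1-2\gamma}(m\theta)^{2\gamma-1}\log(1+m\theta)\le Cm^{1-2\gamma}.
\end{equation}
For $\gamma=1/2$, we have $\cE\le\tau^2\sqrt{\log n}\le Cm^{1/4}$. This proves
(a) and (b). In (c), $k=\beta m\theta\to\infty$ and
$\tau^2\asymp1/\theta\to\infty$. The claim follows from
Lemma~\ref{l:cusum}(b) and \eqref{e:Ex}, since $\xi>0$ almost surely.
\end{proof}

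\subsection{Proofs of the theorems of Section \ref{s:lrv}}

\begin{proof}[Proof of Theorem~\ref{t:Q0}]
By Lemmas~\ref{l:block}(a) and \ref{l:energy}(a), both $\fq(b)$ and $A$ are
$O_P(1/(m\theta^2))$. The sufficiency of both conditions now follows from
Proposition~\ref{p:exp}.

For necessity, consider a subsequence on which $m^{1/4}\theta$ is bounded.
Suppose first that $m\theta$ is bounded, and choose $\delta$ so that $\tau=1$.
By Lemma~\ref{l:cusum}(c) and Proposition~\ref{p:miss},
$\fq(R)=1+\bar\psi(m\theta)+o_P(1)$. Thus $\widehat Q$ is inconsistent, and
\eqref{e:clt} fails as well.

If $m\theta\to\infty$, choose $\delta$ so that $\ell_0=k$. By
Lemma~\ref{l:energy}(c), $x\cp\infty$ and $\cE$ has the exact order
$\theta^{-2}\ge c\sqrt m$ in probability. Lemma~\ref{l:block} and
Proposition~\ref{p:exp} give
\[
\sqrt m\{\fq(R)-1\}=Z_n'+\frac{\cE}{2\sqrt m}\{1+o_P(1)\}.
\]
The last term is bounded below by a positive constant with probability
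arbitrarily close to one. Comparing the expectations of the arctangents shows
that the left side cannot have the same limit law as $Z_n'$. If
$m^{1/2}\theta$ is bounded, the display also shows that $\fq(R)$ does not tend
to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Qg}]
By Lemma~\ref{l:energy}(b), $A\le F/m$ tends to zero at a polynomial rate in
$m$. Proposition~\ref{p:exp} and Lemma~\ref{l:block}(a) therefore give
\begin{equation}\label{e:both}
\begin{gathered}
\sqrt m\{\fq(R)-1\}=Z_n'+O(F/\sqrt m)+o_P(1),\\
\fs(R)=Z_n+O(F/\sqrt m)+o_P(1),\qquad\fv(R)\cp1 .
\end{gathered}
\end{equation}
Together with Lemma~\ref{l:energy}(b), this proves (i) and the upper bound
in (ii).

For the lower bound, let $0<\gamma\le1/4$ and choose
\begin{equation}\label{e:lf}
k=\lceil\beta\rceil,\qquad\tau=\tau_0,
\end{equation}
with a small constant $\tau_0>0$. Then $m\theta\to1$ and
$a_n\sim\tau_0^2m^{-2\gamma}$. On $\Omega_n$, Proposition~\ref{p:miss} gives
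\[
\sqrt m\{\fq(R)-1\}=Z_n'+\bar\psi(1)\tau_0^2m^{1/2-2\gamma}\{1+o_P(1)\}.
\]
By Lemma~\ref{l:cusum}(c), the error of $\widehat Q$ is not
$o_P(m^{-2\gamma})$. Moreover,
$\liminf_nP(\fq(R)>1)\ge\Phi(\bar\psi(1)\tau_0^2)-C\tau_0^3$. This exceeds
$1/2$ for small $\tau_0$, so \eqref{e:clt} fails.
\end{proof}

\subsection{Proofs of the results of Section \ref{s:test}}

\begin{proof}[Proof of Theorem~\ref{t:size}]
By Lemma~\ref{l:score}, it is enough to study $S$.

(i), (ii) Suppose that $\Lambda_n$ is bounded. By Lemma~\ref{l:energy}(a),
$\cE=O_P(\Lambda_n\sqrt m/\log m)$, and so $A=O_P(m^{-1/2})$.
Proposition~\ref{p:exp} and Lemma~\ref{l:block}(b) give
\begin{equation}\label{e:shift}
S=Z_n+\frac{\cE\log_+x}{2\sqrt m}+o_P(1).
\end{equation}
The middle term is $O_P(\Lambda_n)$, which proves (i).

In (ii), $\theta\to0$ and $\log(m\theta)\sim\frac34\log m$. If $\tau$ is
bounded, the middle term tends to zero because $\cE\le\tau^2/\theta$ by
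\eqref{e:weak}. If $\tau\to\infty$ and $\ell_0$ is bounded, it tends to zero
because $x=O_P(1/\beta)$. In the remaining case, $(Z_n,\xi_n)\cd(Z,\xi)$ by
Lemma~\ref{l:cusum}(b). Since $\cE\le\theta^{-2}|\xi_n|$ and $x\le m\theta$,
\[
S\le Z_n+\Lambda|\xi_n|+o_P(1).
\]
Hence $\limsup_n\alpha_n(k_n)\le P(Z+\Lambda\xi>z)$. To attain the bound,
choose $\delta$ so that $\ell_0=k/\log m$. Then $\ell_0\to\infty$,
$\tau\to\infty$ and $\ell=o_P(k)$. By \eqref{e:dec},
$\theta^2\cE=\xi_n+o_P(1)$, and $\log x/\log m\cp3/4$. So $S\cd Z+\Lambda\xi$
by \eqref{e:shift}.

(iii) Suppose first that $m\theta\to\infty$, and take any $\delta$ with
$\ell_0\asymp k$. By Lemmas~\ref{l:energy}(c) and \ref{l:block}(b), $\fs(b)$ is
positive with probability tending to one, and its exact order in probability
is
\[
M_n=\frac{\log(m\theta)}{\theta^2\sqrt m}.
\]
We have $M_n\ge\Lambda_n$ if $\theta\ge m^{-1/2}$, and eventually
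$M_n\ge\sqrt m$ otherwise. Thus $M_n\to\infty$. Since $A=O_P(1/(m\theta^2))$
and $\theta\log^2m\to0$, Proposition~\ref{p:exp} gives
\[
\fs(R)=\fs(b)\{1+o_P(1)\},\qquad
\fv(R)=O_P\Bigl(1+\frac{\log^2m}{m\theta^2}\Bigr)=o_P(M_n).
\]
Hence $S\cp\infty$.

If $m\theta$ is bounded, choose $\delta$ so that $a_n=\tau^2=1$. Then
$P(\Omega_n)\to1$ by Lemma~\ref{l:cusum}(c), and
$\sqrt m\,\kappa(m\theta)\ge c\Gamma_n\to\infty$ by \eqref{e:kappa}.
Proposition~\ref{p:miss} gives $S\cp\infty$.

(iv) Here $m\theta=O(m^{-1/4})$ and $\sqrt m\,\kappa(m\theta)\to\Gamma$.
Suppose first that $a_n=\tau^2\to a_0<\infty$. By Lemma~\ref{l:cusum}(c),
Proposition~\ref{p:miss} and Lemma~\ref{l:Y}(b),
\[
S\cd\frac{a_0\Gamma+\sqrt{1+2a_0}\,Z}{1+a_0}.
\]
With $u=\sqrt{1+2a_0}$, the rejection probability tends to
\[
1-\Phi\Bigl(\frac{z+\Gamma}{2u}+\frac{(z-\Gamma)u}2\Bigr).
\]
The supremum of this expression over $u\ge1$ is $1$ if $\Gamma>z$, and it is
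$1-\Phi(\sqrt{z^2-\Gamma^2})\ge\alpha$ if $\Gamma<z$. It remains to show that,
for $\Gamma<z$, larger changes do not give a larger probability. For this, it
suffices to prove that $\tau\to\infty$ implies
\begin{equation}\label{e:max}
S\le\max(Z_n,\Gamma)+o_P(1).
\end{equation}
We consider three events.

On $\{\hat k\le k\}$, Lemma~\ref{l:cusum}(b) gives $\cE=O_P(1)$. So
$S=Z_n+o_P(1)$ by Proposition~\ref{p:exp} and Lemma~\ref{l:block}(a).

On $\{\hat k>k,\ y\le m^{1/4}\}$, Proposition~\ref{p:exp} and
Lemma~\ref{l:block}(c) give
\[
\fs(R)\le Z_n-cm^{1/4}A+O_P(\log^2m)\sqrt A+o_P(1)
\le Z_n-\tfrac c2m^{1/4}A+o_P(1).
\]
Where $\fs(R)>0$, this forces $A=O_P(m^{-1/4})$, and hence
$\fv(R)=1+o_P(1)$. Therefore $S\le\max(Z_n,0)+o_P(1)$.

On $\{\hat k>k,\ y>m^{1/4}\}$, the shorter block is $(0,k]$. Thus $x=m\theta$
and $a=\tau^2\{1+o(1)\}\to\infty$. By Lemma~\ref{l:Y}(a),
\[
\fs(r,b)=\sqrt a\{O_P(1)+O_P(m^{-1/8}\log^2m)\}=O_P(\sqrt a).
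\]
Lemma~\ref{l:cusum}(b) gives $\hat k=o_P(n)$. With probability tending to one,
the parameter $x'$ in \eqref{e:d} therefore equals $\hat k/\beta$, which
exceeds $m^{1/4}$ on our event. Using $|w_j(b)|\le2\sqrt a$, \eqref{e:dirb}
and \eqref{e:d}, we obtain
\[
|\fs(b,d)|\le\frac{4\sqrt{aa'}\log m}{\sqrt m}\sum_{j=1}^m\frac m{x'j}
=O_P(\log^3m)\sqrt{a/x'}=o_P(\sqrt a).
\]
The first two claims of Proposition~\ref{p:exp} and Lemma~\ref{l:block}(c) now
give $\fs(R)\le a\{\Gamma+o_P(1)\}$ and $\fv(R)=a\{1+o_P(1)\}$. Hence
$S\le\Gamma+o_P(1)$ on this event, and \eqref{e:max} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:fixed} and Remark~\ref{r:trim}]
In the corollary, $\theta\sim n^{-1/3}$, so $m\theta\to\infty$,
$\Lambda_n\to\infty$ and $\ell_0\asymp k$. This is the first case in the proof
of Theorem~\ref{t:size}(iii). In the remark, $\Omega_n$ is the sure event for
large $n$. Take $k=\lceil\beta\rceil$ and $a_n=1$ in
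Proposition~\ref{p:miss}, and apply Lemma~\ref{l:score}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Tg}]
Part (i) and the upper bound in (ii) follow from \eqref{e:both} and
Lemmas~\ref{l:energy}(b) and \ref{l:score}. The uniform statement in (i) holds
because the convergence is valid along every sequence and $\Phi$ is
continuous.

For the choice \eqref{e:lf}, Proposition~\ref{p:miss} and Lemma~\ref{l:score}
give, on $\Omega_n$,
\[
T=Z_n+\kappa(1)\tau_0^2m^{1/2-2\gamma}\{1+o_P(1)\}.
\]
By Lemma~\ref{l:cusum}(c), the rate cannot be improved. If $\gamma<1/4$, then
$\liminf_nP(T>z)\ge1-C\tau_0^3$, and $\tau_0$ can be arbitrarily small. If
$\gamma=1/4$, then
\[
\liminf_nP(T>z)\ge1-\Phi\bigl(z-\kappa(1)\tau_0^2\bigr)-C\tau_0^3,
\]
which exceeds $\alpha$ for small $\tau_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:power}]
Put $h_0=2H-1\in(0,1)$. Since $f_X(\omega)\le C|\omega|^{-h_0}$, a sum of $L$
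consecutive observations has variance at most $CL^{2H}$. Applying
\eqref{e:mor} on dyadic blocks gives $\max_pU_p^2/N_p=O_P(n^{h_0})$. Up to a
constant vector, $R=X-\zeta$, where $|\zeta|^2=U_{\hat k}^2/N_{\hat k}$.

The number $2(\widehat H-H)$ minimizes the convex function
\[
G_R(\epsilon)=\frac1m\sum_{j=1}^me^{\epsilon\nu_j}\omega_j^{h_0}I_j(R)
\]
over an interval whose interior contains zero. Define $G_X$ and $G_\zeta$ in
the same way. By \eqref{e:lln},
$G_X(\epsilon)\cp f^*(0)e^\epsilon/(1+\epsilon)$ for $\epsilon$ near zero. By
Parseval's identity,
\[
G_\zeta(\epsilon)\le m^{|\epsilon|-1}\omega_m^{h_0}|\zeta|^2
=O_P(m^{|\epsilon|+h_0-1})=o_P(1),\qquad|\epsilon|<1-h_0 .
\]
By the triangle inequality for the square roots, $G_R$ has the same limit as
$G_X$ near zero. This limit has a strict minimum at zero, so convexity gives
$\widehat H\cp H$.
\end{proof}

\begin{thebibliography}{99}\small

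\bibitem{AHV} J. Antoch, M. Hu\v{s}kov\'a and N. Veraverbeke. Change-point
problem and bootstrap. \emph{J. Nonparametr. Stat.} 5 (1995), 123--144.

\bibitem{BKM} C. Baek, P. Kokoszka and X. Meng. Test of change point versus
long-range dependence in functional time series. \emph{J. Time Series Anal.}
45 (2024).

\bibitem{BP12} C. Baek and V. Pipiras. Statistical tests for a single change
in mean against long-range dependence. \emph{J. Time Series Anal.} 33 (2012),
131--151.

\bibitem{BP14} C. Baek and V. Pipiras. On distinguishing multiple changes in
mean and long-range dependence using local Whittle estimation.
\emph{Electron. J. Stat.} 8 (2014), 931--964.

\bibitem{Bai} J. Bai. Least squares estimation of a shift in linear processes.
\emph{J. Time Series Anal.} 15 (1994), 453--472.

\bibitem{BHKS} I. Berkes, L. Horv\'ath, P. Kokoszka and Q.-M. Shao. On
discriminating between long-range dependence and changes in mean.
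\emph{Ann. Statist.} 34 (2006), 1140--1165.

\bibitem{Chan} K. W. Chan. Optimal difference-based variance estimators in
time series: a general framework. \emph{Ann. Statist.} 50 (2022), 1376--1400.

\bibitem{CKM} V. Characiejus, P. Kokoszka and X. Meng. Estimation of the
long-run variance of nonlinear time series with an application to change point
analysis. arXiv:2404.02643.

\bibitem{CV} C. M. Crainiceanu and T. J. Vogelsang. Nonmonotonic power for
tests of a mean shift in a time series. \emph{J. Stat. Comput. Simul.} 77
(2007), 457--476.

\bibitem{CH} M. Cs\"org\H{o} and L. Horv\'ath. \emph{Limit Theorems in
Change-Point Analysis}. Wiley, 1997.

\bibitem{DGH} V. Dalla, L. Giraitis and J. Hidalgo. Consistent estimation of
the memory parameter for nonlinear time series. \emph{J. Time Series Anal.} 27
(2006), 211--251.

\bibitem{DVW} H. Dehling, K. Vuk and M. Wendler. Power of weighted test
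statistics for structural change in time series. arXiv:2302.08795.

\bibitem{Iac} F. Iacone. Local Whittle estimation of the memory parameter in
presence of deterministic components. \emph{J. Time Series Anal.} 31 (2010),
37--49.

\bibitem{INT} F. Iacone, M. {\O}. Nielsen and A. M. R. Taylor. Semiparametric
tests for the order of integration in the possible presence of level breaks.
\emph{J. Bus. Econom. Statist.} 40 (2022), 880--896.

\bibitem{LW} W. Liu and W. B. Wu. Asymptotics of spectral density estimates.
\emph{Econometric Theory} 26 (2010), 1218--1245.

\bibitem{LR} I. N. Lobato and P. M. Robinson. A nonparametric test for $I(0)$.
\emph{Rev. Econom. Stud.} 65 (1998), 475--495.

\bibitem{Mor} F. M\'oricz. Moment inequalities and the strong laws of large
numbers. \emph{Z. Wahrsch. Verw. Gebiete} 35 (1976), 299--314.

\bibitem{Rob} P. M. Robinson. Gaussian semiparametric estimation of long range
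dependence. \emph{Ann. Statist.} 23 (1995), 1630--1661.

\bibitem{Wu} W. B. Wu. Nonlinear system theory: another look at dependence.
\emph{Proc. Natl. Acad. Sci. USA} 102 (2005), 14150--14154.

\end{thebibliography}
\end{document}
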